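# Optimally Updated Spectral Embeddings of a Drifting Gaussian Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral embedding of changing data is usually maintained by running a few steps of an eigensolver from the previous embedding. We ask how accurate any method can remain when it spends a fixed number of matrix–vector products on each update and the spectrum has no usable gap. We answer this for a symmetric Gaussian matrix that receives independent Gaussian updates of relative size $\sigma$. With $b$ products per update, the best $r$-dimensional embedding misses the sum of the $r$ largest eigenvalues, on average, by
$$(1+o(1))\,\frac{r^2}{b}\left(\frac{\sigma\log(1/\sigma)}{\pi}\right)^2\qquad(\sigma\to0)$$
in every dimension $n\ge\sigma^{-20}$. The lower bound holds for all adaptive randomized algorithms, and an Arnoldi-type method with precomputed coefficients attains it. In high dimension, warm-started subspace iteration with a fixed budget has error at least of order $\sigma^{4/3}$.

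## 1. Introduction

Principal component analysis and spectral clustering both summarize a large matrix by a few leading eigenvectors. When the data change, the summary has to follow. If updates arrive at a fixed rate, there is time for only a fixed number of matrix–vector products between two of them, and the maintained embedding trails the true one. This paper determines how far it must trail in a basic random model.

### 1.1 Tracking without an eigengap

Charisopoulos, Benson and Damle [1] seed an eigensolver with the previous embedding and bound the number of iterations needed to restore its accuracy. Their warm-start bounds rest on the Davis–Kahan theorem, so they need an update that is small relative to the eigengap. One of their experiments, however, starts from a pure Gaussian matrix and adds Gaussian updates. The leading gaps of such a matrix vanish as the dimension grows. This raises a question: *how well can its embedding be maintained on a fixed budget, and does warm-started iteration achieve that?*

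Subspace tracking has a long history [2]. Later work covers the power method with noisy products [3], projection methods for evolving graphs [4], and gap-free guarantees for monotone updates [5]. There are also bounds for tracking minimizers [6] and spectral densities [7]. Limiting the number of probes per random change follows the evolving-data model of [8].

For a fixed matrix, the Lanczos error after $m$ products is of order $m^{-2}$ up to logarithms [9], and there are lower bounds against adaptive algorithms [10, 11, 12]. The static rate suggests a baseline for updates of size $\sigma$. Rerunning Lanczos every $m$ updates loses about $m^{-2}$ to incomplete convergence and $\sigma^2m$ to staleness, which balance at $\sigma^{4/3}$. We know of no earlier work that improves this rate, or that proves a lower bound for the drifting matrix.

### 1.2 Our contribution

We prove three results.

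1. No algorithm beats the error stated in the abstract, even if it is given the initial matrix and may multiply by the updates and by past matrices (Theorem 3.1(a)).
2. An algorithm that multiplies only by the current matrix attains this error, including the constant (Theorem 3.1(b)).
3. Warm-started subspace iteration needs $\Omega(\sigma^{-1}\log^{-3}(1/\sigma))$ iterations per update to match the accuracy that the optimal method gets from the products of a single iteration (Proposition 4.1).

The main step is an equivalence between tracking algorithms and certain families of triangular contractions. We then solve the resulting extremal problem to leading order.

Several ingredients come from elsewhere. Conditioning a Gaussian matrix on adaptive products is standard [13]. The quantity $\pi^{-1}\log N$ is familiar from triangular truncation [14], and bounding a factorization by a nuclear norm follows work on private continual counting [15]. The proof of Lemma 3.4 adapts entropy-power arguments from control theory [16]. The proof of Proposition 3.6 commutes an operator with the shift, as is done for the Benjamin–Ono Lax operator [17].

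### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $M^+$ for the pseudoinverse. Eigenvalues $\lambda_j$ are in decreasing order. The integers $r,b\ge1$ are fixed, and implied constants may depend on them. Unless stated otherwise, $o(1)$ refers to $\sigma\to0$. Throughout,
$$\rho=\sqrt{1-\sigma^2},\quad L=\log(1/\sigma),\quad N=\lfloor1/\sigma\rfloor,\quad \Lambda=\frac{r^2}{b}\Big(\frac{\sigma L}{\pi}\Big)^2,\quad t_i=\lceil i/b\rceil .$$

## 2. Iterative methods under Gaussian updates

A GOE matrix is a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent $\mathcal N(0,(1+\delta_{ij})/n)$ variables. We use a symmetric, stationary version of the Gaussian update model in [1].

**Assumption 1.** The matrices $A_0,G_1,G_2,\dots$ are independent GOE matrices, and $A_t=\rho A_{t-1}+\sigma G_t$.

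A *tracker with budget $b$* is a possibly randomized algorithm that makes $b$ adaptive queries at each time $t\ge1$, so that query $i$ occurs at time $t_i$. A query at time $t$ returns $(\sum_{s\le t}c_sA_s)q$ for scalars $c_s$ and a vector $q$ chosen by the tracker. After its queries, the tracker outputs $V_t\in\mathbb R^{n\times r}$ with orthonormal columns. All other computation is free. Its *lag* is
$$\operatorname{lag}_t=\mathbb E\Big[\sum_{j\le r}\lambda_j(A_t)-\operatorname{tr}(V_t^\top A_tV_t)\Big].$$
We write $\underline{\operatorname{lag}}$ and $\overline{\operatorname{lag}}$ for the lower and upper limits of $T^{-1}\sum_{t\le T}\operatorname{lag}_t$ as $T\to\infty$.

For example, warm-started subspace iteration with shift $c$ and $k$ iterations per update takes $V_t$ to be an orthonormal basis for the range of $(A_t+cI)^kV_{t-1}$. Its budget is $rk$.

## 3. Subspace estimation on a fixed budget

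**Theorem 3.1.** *Under Assumption 1, the following hold as $\sigma\to0$, uniformly in $n\ge\sigma^{-20}$.*

*(a) Every tracker with budget $b$ has $\underline{\operatorname{lag}}\ge(1-o(1))\Lambda$, even if it is given $A_0$.*

*(b) Some tracker with budget $b$, which multiplies only by the current matrix, has $\overline{\operatorname{lag}}\le(1+o(1))\Lambda$.*

### 3.1 Outline of the approach

In high dimension, a product reveals one new direction $e_i$ and its coupling $u_i$ to the directions already known. Each later update discounts this knowledge by $\rho$. The next definition describes which couplings can occur.

**Definition 3.2.** A *scheme* of length $T$ consists of orthonormal vectors $e_1,\dots,e_{bT}$ and vectors $u_1,\dots,u_{bT}$, in a Euclidean space of dimension at least $r$, such that $u_i\perp e_j$ for $j\ge i$ and
$$B_t:=\sum_{i\le bt}\rho^{\,t-t_i}u_ie_i^\top\quad\text{satisfies}\quad\|B_t\|\le1\qquad(t\le T).$$
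Its *defect* at time $t$ is $\varepsilon_t=2r-\sum_{j\le r}\lambda_j(B_t+B_t^\top)\ge0$.

Every tracker generates a scheme for which $B_t+B_t^\top$ is nearly the conditional mean of $A_t$. Conversely, take a deterministic scheme written in an orthonormal basis $e_{1-r},\dots,e_{bT}$. The following algorithm realizes it by building that basis in $\mathbb R^n$, one vector per query.

> **Algorithm 1.** Choose orthonormal $e_{1-r},\dots,e_0\in\mathbb R^n$. For $t=1,\dots,T$:
>
> 1. For each $i$ with $t_i=t$, in order:
>    - Set $\Sigma_i=I-\sum_{1\le j<i}\rho^{2(t_i-t_j)}u_ju_j^\top$, $\;q_i=\Sigma_i^+u_i$ and $\nu_i=(1-u_i^\top q_i)^{1/2}$.
>    - Form $y_i=A_tq_i+\nu_i\xi_i$ with a fresh $\xi_i\sim\mathcal N(0,I/n)$.
>    - Orthogonalize $y_i$ against all earlier $e_j$ and normalize it to obtain $e_i$.
> 2. Output the top $r$ eigenvectors of $B_t+B_t^\top$ on $\operatorname{span}(e_j:j\le bt)$.

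The condition $\|B_{t_i}\|\le1$ gives $\Sigma_i\succeq u_iu_i^\top$. Hence $\Sigma_iq_i=u_i$ and $\nu_i$ is real. Both $u_i$ and $q_i$ lie in $\operatorname{span}(e_j:j<i)$, and their coordinates do not depend on the data.

### 3.2 Detailed description

#### 3.2.1 What the products reveal

Run a tracker for $T$ updates, where $n>r+2bT$ and the tracker's random seed is independent of the matrices. To cover Algorithm 1, allow responses
$$y_i=\Big(\sum_{s\le t_i}c_{is}A_s\Big)q_i+\nu_i\xi_i ,$$
where the independent noise $\xi_i\sim\mathcal N(0,I/n)$ is used only through $y_i$. Let $\mathcal H_i$ be generated by the seed and $y_1,\dots,y_i$. The choices $q_i,c_{is},\nu_i$ are $\mathcal H_{i-1}$-measurable.

Fix an $r$-dimensional subspace $\mathcal V_0$ and put
$$\mathcal V_i=\mathcal V_0+\operatorname{span}(q_1,\dots,q_i,e_1,\dots,e_{i-1}).$$
Let $e_i$ be the normalized component of $y_i$ orthogonal to $\mathcal V_i$. If this component vanishes, choose a unit vector $e_i\perp\mathcal V_i$ by a fixed rule. Then $y_j\in\mathcal V_i$ for $j<i$.

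We define $u_i$ through an auxiliary filtering problem, with the tracker's choices frozen at their realized values. Let $(a_s)$ be a centered Gaussian process in $\mathbb R^n$ with $\mathbb E\,a_sa_t^\top=\rho^{|t-s|}I$. With independent standard normal variables $\eta_i$, set
$$o_i=q_i^\top\sum_sc_{is}a_s+\nu_i\eta_i .$$
Write $o_i-\mathbb E[o_i\mid o_1,\dots,o_{i-1}]=s_i\zeta_i$, where $s_i\ge0$ and $\zeta_i$ has unit variance. If $s_i=0$, take $\zeta_i=0$. Define $u_i=\mathbb E[a_{t_i}\zeta_i]$.

**Lemma 3.3.** *These vectors form a scheme, and*
$$\mathbb E\,\big\|\mathbb E[A_t\mid\mathcal H_{bt}]-B_t-B_t^\top\big\|=O(t^2/\sqrt n).$$

*Proof.* We have $u_i\in\operatorname{span}(q_1,\dots,q_i)$, so $u_i\perp e_j$ for $j\ge i$. The Markov property gives $\mathbb E[a_t\zeta_i]=\rho^{t-t_i}u_i$ for $t\ge t_i$. The nonzero $\zeta_i$ are orthonormal, so Bessel's inequality gives $B_tB_t^\top\preceq I$.

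The Markov property also gives
$$\mathbb E[A_t\mid\mathcal H_{bt}]=\sum_{i\le bt}\rho^{t-t_i}\Delta_i,\qquad\Delta_i=\mathbb E[A_{t_i}\mid\mathcal H_i]-\mathbb E[A_{t_i}\mid\mathcal H_{i-1}].$$
Condition on $\mathcal H_{i-1}$. Let $\Pi$ project onto $\mathcal V_i$, put $\Pi^\perp=I-\Pi$, and let $d=\dim\mathcal V_i\le r+2i$. By Fact A.1 we may compute $\Delta_i$ as if $\Pi$ and the first $i$ queries were deterministic. Before conditioning on the responses, the following groups are then independent:

- the inner blocks $\Pi A_s\Pi$, together with the vectors $\Pi\xi_j$;
- the outer blocks $\Pi^\perp A_s\Pi^\perp$;
- for each $f$ in an orthonormal basis of $\mathcal V_i^\perp$, the family $(\sqrt n\,\Pi A_sf,\ \sqrt n\,f^\top\xi_j)_{s,j}$, which is a copy of $(\Pi a_s,\eta_j)_{s,j}$.

For $j\le i$, the vector $\Pi y_j$ involves only the first group, and $\sqrt n\,f^\top y_j$ is the copy of $o_j$ belonging to $f$. The outer blocks are not observed.

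For $j<i$ the observed value of $f^\top y_j$ is zero. So if $s_i>0$, then $g_i=\Pi^\perp y_i/s_i$ is conditionally $\mathcal N(0,\Pi^\perp/n)$, and
$$\Delta_i=u_ig_i^\top+g_iu_i^\top+\Pi\Delta_i\Pi .$$
If $s_i=0$, then $u_i=0$ and only the last term is present.

Gaussian conditioning does not increase variances, so $\mathbb E[\|\Pi\Delta_i\Pi\|_F^2\mid\mathcal H_{i-1}]\le d(d+1)/n$. Moreover $\|u_i\|\le1$, $g_i=\|g_i\|e_i$, and
$$\mathbb E[(\|g_i\|-1)^2\mid\mathcal H_{i-1}]\le 2/n+d^2/n^2 .$$
Thus $\mathbb E\|\Delta_i-u_ie_i^\top-e_iu_i^\top\|=O(i/\sqrt n)$. Summing over $i$ finishes the proof. ∎

#### 3.2.2 A lower bound for all schemes

The next lemma concerns processes that are at least as unpredictable as a random walk. Its proof is in Appendix B.1.

**Lemma 3.4.** *Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be generated by linear functions of a centered Gaussian vector. Let $1\le k_0<k_1$ be integers, and let $\mathcal G$ be a finite set of integers that are at least $k_1$. For $t\in\mathcal G$, let $Y_t\in\mathbb R^r$ be an $\mathcal F_t$-measurable linear function of the same vector, with*
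$$\operatorname{Cov}(Y_t\mid\mathcal F_{t-k})\succeq kI\qquad(k_0\le k\le k_1).$$
*Then the covariance matrix $\Gamma$ of $(Y_t)_{t\in\mathcal G}$ satisfies*
$$\operatorname{tr}\Gamma^{1/2}\ge(1-o(1))\,\frac{r|\mathcal G|}{\pi}\log\frac{k_1}{k_0},$$
*where $o(1)$ depends only on $k_1/k_0$ and vanishes as this ratio grows.*

**Proposition 3.5.** *Every scheme of length $T\ge N$ satisfies*
$$\bar\varepsilon:=\frac1N\sum_{T-N<t\le T}\varepsilon_t\ge(1-o(1))\Lambda,$$
*with $o(1)$ independent of the scheme and of $T$.*

*Proof.* We may assume $\bar\varepsilon\le\Lambda$. Let $\mathcal G$ be the set of times with
$$N/L\le T-t\le N-N/L\qquad\text{and}\qquad\varepsilon_t\le\sigma^2L^3 .$$
By Markov's inequality, $|\mathcal G|=(1-o(1))N$.

Put $\mathcal S_t=\{e_j:j>bt\}^\perp$ and $Q_t(x)=\|x\|^2-\|B_tx\|^2\ge0$. For $s\le t$ we have $B_t=\rho^{t-s}B_s$ on $\mathcal S_s$. For $t\in\mathcal G$, let the columns of $X_t$ be $r$ orthonormal top eigenvectors of $B_t+B_t^\top$. Their eigenvalues are positive, so they lie in $\mathcal S_t$. The identity
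$$x^\top(2I-B_t-B_t^\top)x=\|x-B_tx\|^2+Q_t(x)$$
gives
$$\|(I-B_t)X_t\|_F^2\le\varepsilon_t,\qquad Q_t(x)\le\varepsilon_t\ \text{ for unit }x\in\operatorname{range}X_t.\tag{1}$$

Write $B=B_T$ and let $Z\sim\mathcal N(0,I-B^\top B)$. Let $\mathcal F_t$ be generated by $\{x^\top Z:x\in\mathcal S_t\}$, and set $Y_t=X_t^\top Z$. Let $\Gamma$ be the covariance of $(Y_t)_{t\in\mathcal G}$ given $\mathcal F_{T-N}$. We bound $\operatorname{tr}\Gamma^{1/2}$ from both sides.

*From below.* Take $k_0=\lceil L^4\rceil$ and $k_1=\lfloor N/L^2\rfloor$. Fix $t\in\mathcal G$ and $k_0\le k\le k_1$, and put
$$\alpha^2=1-\rho^{2k},\qquad\mu=1-\rho^{2(T-t)} .$$
For $z\in\mathcal S_{t-k}$ we have $Q_t(z)\ge\alpha^2\|z\|^2$. For a unit vector $x\in\operatorname{range}X_t$, (1) therefore gives
$$\alpha\le\alpha\|x-z\|+\sqrt{Q_t(z)}\le\alpha\|x-z\|+\sqrt{Q_t(x-z)}+\sqrt{\varepsilon_t}.$$
On $\mathcal S_t$ we have $Q_T=\mu\|\cdot\|^2+(1-\mu)Q_t$. By Cauchy–Schwarz,
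$$\operatorname{Var}(x^\top Z\mid\mathcal F_{t-k})=\min_{z\in\mathcal S_{t-k}}Q_T(x-z)\ge\frac{(\alpha-\sqrt{\varepsilon_t})_+^2}{\alpha^2/\mu+1/(1-\mu)}=(1-o(1))\sigma^2k .$$
The last step uses $\alpha^2=(1+o(1))\sigma^2k$ and $\mu\le\sigma$, and that $\varepsilon_t/\alpha^2$ and $\alpha^2/\mu$ are $O(1/L)$. Apply Lemma 3.4 to a multiple of $Y_t-\mathbb E[Y_t\mid\mathcal F_{T-N}]$, counting time from $T-N$. This yields
$$\operatorname{tr}\Gamma^{1/2}\ge(1-o(1))\,\sigma rNL/\pi.\tag{2}$$

*From above.* The matrix $B$ maps $\{e_j:j>i\}^\perp$ into $\{e_j:j\ge i\}^\perp$ for $i\ge1$, and it vanishes on $\mathcal S_0$. So it is nilpotent, preserves each $\mathcal S_t$, and satisfies $e_i^\top B^ke_i=0$ for $k\ge1$. The vector $w=(I-B)^{-\top}Z$ has covariance
$$(I-B)^{-1}+(I-B)^{-\top}-I,$$
so each $e_i^\top w$ has variance $1$. For $x\in\mathcal S_{T-N}$, the variable $x^\top w$ is $\mathcal F_{T-N}$-measurable. Hence $\Xi=\operatorname{Cov}(w\mid\mathcal F_{T-N})$ has trace at most $bN$.

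Let $R$ have the column blocks $R_t=(I-B)X_t$ for $t\in\mathcal G$. Then $Y_t=R_t^\top w$, so $\Gamma=R^\top\Xi R$. By (1) and $1-\rho^N\le\sigma$, we have $\|R_t\|_F\le\sqrt{\varepsilon_t}+\sigma\sqrt r$. Therefore
$$\operatorname{tr}\Gamma^{1/2}=\|\Xi^{1/2}R\|_*\le\sqrt{bN}\,\|R\|_F\le N\sqrt b\,\big(\sqrt{\bar\varepsilon}+\sigma\sqrt r\big).$$
Comparing with (2) proves the claim. ∎

#### 3.2.3 An optimal scheme

Let $H^2$ be the space of power series with square-summable real coefficients, and let $D$ be the operator $Dz^k=kz^k$. Suppose that $r=b=1$ and $u_i=\sum_{j\ge1}\varphi_je_{i-j}$. If we identify $e_{t-k}$ with $z^k$, then $B_t$ is a finite section of the operator $f(z)\mapsto\varphi(z)f(\rho z)$. We need this operator to be a contraction that almost fixes some vector.

**Proposition 3.6.** *For small $\sigma$ there are a rational function $\varphi=\sum_{j\ge1}\varphi_jz^j$ and a unit vector $h\in H^2$ such that $(Wf)(z)=\varphi(z)f(\rho z)$ satisfies*
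$$\|W\|\le1,\qquad2-2\langle Wh,h\rangle\le(1+o(1))(\sigma L/\pi)^2,\qquad\|Dh\|\le L/\sigma .$$

The construction and proof are in Appendix B.2.

#### 3.2.4 Proof of Theorem 3.1

Take $T=\lceil\sigma^{-4}\rceil$. For $t\le T$, the error in Lemma 3.3 is $O(\sigma^2)$. By Fact A.2, $\mathbb E\sum_{j\le r}\lambda_j(A_t)=2r+O(\sigma^2)$.

**(a)** Fix $t_0\ge0$. Let $A'_0$ be an independent GOE matrix, and set $A'_s=\rho A'_{s-1}+\sigma G_{t_0+s}$. Then
$$A_{t_0+s}=A'_s-\rho^sA'_0+\rho^sA_{t_0}.$$
The matrices $A_0,\dots,A_{t_0}$ are independent of the process $A'$, so we may include them in the seed. After time $t_0$, the given tracker is then simulated by a tracker for $A'$ with the same budget. Let $\varepsilon_s$ be the defects of its scheme.

For $T-N<s\le T$ we have $\mathbb E\|A_{t_0+s}-A'_s\|=O(\rho^{T-N})=O(\sigma^2)$. The output at that time is $\mathcal H_{bs}$-measurable, so Lemma 3.3 gives
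$$\operatorname{lag}_{t_0+s}\ge\mathbb E\varepsilon_s-O(\sigma^2).$$
By Proposition 3.5, the average lag over these $N$ times is at least $(1-o(1))\Lambda$. Since $t_0$ is arbitrary, (a) follows.

**(b)** Take $\varphi,W,h$ from Proposition 3.6 with the parameters
$$\tilde\rho=\rho^{r/b},\qquad\tilde\sigma^2=1-\tilde\rho^2=(1+o(1))\sigma^2r/b .$$
We interleave $r$ copies by setting
$$u_i=\rho^{\,t_i-i/b}\sum_{j\ge1,\ i-rj>-r}\varphi_j\,e_{i-rj}.$$
For each $c\in\{0,\dots,r-1\}$, identify $e_{bt-c-rk}$ with $z^k$. On $\operatorname{span}(e_j:j\le bt)$, the matrix $B_t$ is then the direct sum of the $r$ matrices $\rho^{c/b}W_c$. Here $W_c$ is the compression of $W$ to polynomials of degree less than some $K_c\ge bt/r$. In particular $\|B_t\|\le1$, so this is a scheme.

Truncating $h$ to degree less than $K_c$ changes it by at most $\|Dh\|/K_c$. Also $\lambda_1(W_c+W_c^\top)\ge0$, because the trace is zero. It follows that
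$$\lambda_1(W_c+W_c^\top)\ge2\langle Wh,h\rangle-4\|Dh\|/K_c .$$
Summing over $c$, the output of Algorithm 1 satisfies
$$2r-\operatorname{tr}\big(V_t^\top(B_t+B_t^\top)V_t\big)\le(1+o(1))\Lambda+O\big(L/(\sigma t)\big).\tag{3}$$

We check by induction that this is the scheme that Section 3.2.1 assigns to Algorithm 1, with $\mathcal V_0=\operatorname{span}(e_{1-r},\dots,e_0)$. If the earlier $u_j$ agree, then $\operatorname{Cov}(a_{t_i}\mid o_1,\dots,o_{i-1})=\Sigma_i$. Hence $s_i^2=q_i^\top\Sigma_iq_i+\nu_i^2=1$ and $\mathbb E[a_{t_i}\zeta_i]=\Sigma_iq_i=u_i$.

By Lemma 3.3, $\operatorname{lag}_t$ exceeds the right side of (3) by at most $O(\sigma^2)$. The last term of (3) averages to $O(\sigma^3L^2)$ over $t\le T$. Restart the algorithm every $T$ updates. By stationarity, each run has average lag at most $(1+o(1))\Lambda$. ∎

## 4. Application to warm-started subspace iteration

Theorem 3.1 gives a benchmark for existing methods. The next result, proved in Appendix B.3, compares subspace iteration with it.

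**Proposition 4.1.** *Fix a shift $c\ge0$. There is $\gamma>0$ such that, for all small $\sigma$ and all $k\ge1$, warm-started subspace iteration with $k$ iterations per update satisfies*
$$\liminf_{n\to\infty}\ \underline{\operatorname{lag}}\ \ge\ \gamma\,(\sigma^2/k)^{2/3}-2\sigma^2 .$$
*The starting subspace may depend on $A_0$.*

For fixed $k$, the lag is therefore at least of order $\sigma^{4/3}$. Reaching the lag $O(\sigma^2L^2)$, which Algorithm 1 achieves with $r$ products per update, requires $k=\Omega(1/(\sigma L^3))$.

## 5. Discussion

A single update lowers the Rayleigh quotient of a leading eigenvector by about $\sigma^2$ in expectation. Theorem 3.1 shows that one product per update suffices to stay within a factor of about $(L/\pi)^2$ of this one-step loss, and that the factor cannot be reduced.

The theorem counts products only. Algorithm 1 stores $O(\sigma^{-4})$ vectors, our error terms decay only as powers of $1/L$, and we make no claim about practical performance. We did not optimize the condition $n\ge\sigma^{-20}$. It excludes the scaling $\sigma\approx n^{-1/2}$ used in [1], where the spacing of the edge eigenvalues should matter. We also have not determined the lag of restarted block Krylov methods, or the optimum for the signed rank-one updates of [1].

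## Appendix A. Auxiliary results

**Fact A.1.** Suppose that linear measurements of a Gaussian vector are chosen as functions of earlier outcomes and an independent seed. Given the seed and the outcomes, the vector is Gaussian. Its mean and covariance are given by the regression formulas, with the measurements frozen at their realized values. This follows by induction on the number of measurements.

**Fact A.2** (a consequence of [18]). For a GOE matrix $A$ and fixed $j$, $\ \mathbb E|\lambda_j(A)-2|=O(n^{-1/2})$.

**Fact A.3** ([19]). Fix $\sigma$ and $J$. Let $C_1,\dots,C_J$ be creation operators on a full Fock space with $C_t^*C_s=\rho^{|t-s|}I$. For every noncommutative polynomial $f$,
$$\|f(A_1,\dots,A_J)\|\to\|f(C_1+C_1^*,\dots,C_J+C_J^*)\|$$
in probability as $n\to\infty$. The cited result is stated for independent GOE matrices, of which the $A_t$ are linear combinations.

**Fact A.4** (Minkowski). For positive semidefinite $r\times r$ matrices, $\det(X+Y)^{1/r}\ge(\det X)^{1/r}+(\det Y)^{1/r}$.

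## Appendix B. Omitted proofs

### B.1 Proof of Lemma 3.4

Fix $\lambda>0$. For $t\in\mathcal G$, let $O_t$ be $Y_t$ plus independent $\mathcal N(0,\lambda^2I)$ noise, and write $O_{<s}$ for the observations before time $s$. Put
$$P_t=\operatorname{Cov}(Y_t\mid O_{<t}),\qquad\ell_t=\tfrac1r\log\det(I+P_t/\lambda^2),$$
with $\ell_t=0$ for $t\notin\mathcal G$. Let $\bar\ell$ be the average of $\ell_t$ over $\mathcal G$. Taking successive Schur complements gives
$$\log\det(I+\Gamma/\lambda^2)=r|\mathcal G|\,\bar\ell .$$

Fix $t\in\mathcal G$. For $0\le j\le k_1$, let $K_j=\operatorname{Cov}(Y_t\mid O_{<t-j})$ and $d_j=(j-k_0)_+$. Then $K_j\succeq\operatorname{Cov}(Y_t\mid\mathcal F_{t-j})\succeq d_jI$. We claim that, for $j\ge1$ and $s=t-j$,
$$\det(K_{j-1}-d_jI)\ge e^{-r\ell_s}\det(K_j-d_jI).\tag{4}$$

If $s\notin\mathcal G$, the two sides are equal. Otherwise let $C=\operatorname{Cov}(Y_t,Y_s\mid O_{<s})$. Conditioning further on $\mathcal F_s$ shows that
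$$\begin{pmatrix}K_j-d_jI&C\\C^\top&P_s\end{pmatrix}\succeq0 .$$
Add $\lambda^2I$ to the lower right block. One Schur complement shows that the resulting determinant equals $\det(P_s+\lambda^2I)\det(K_{j-1}-d_jI)$. The other shows that it is at least $\lambda^{2r}\det(K_j-d_jI)$. This proves (4).

Let $\psi_j=\det(K_j-d_jI)^{1/r}$. By (4) and Fact A.4,
$$\psi_{j-1}\ge e^{-\ell_{t-j}}\psi_j+\mathbf 1_{j>k_0},\qquad e^{\ell_t}\ge1+\psi_0/\lambda^2 .$$
Unrolling the recursion gives
$$\ell_t\ge\log\Big(1+\lambda^{-2}\sum_{j=k_0}^{k_1-1}e^{-(\ell_{t-1}+\dots+\ell_{t-j})}\Big).$$
The right side is convex in the $\ell$'s and decreasing in each. The average of $\ell_{t-i}$ over $t\in\mathcal G$ is at most $\bar\ell$. By Jensen's inequality,
$$e^x-1\ge\lambda^{-2}\sum_{j=k_0}^{k_1-1}e^{-jx}$$
holds at $x=\bar\ell$, and hence for all $x\ge\bar\ell$.

Fix $c\in(0,1)$, and let $Mk_0\le\lambda\le k_1/M$. If $\bar\ell\le c/\lambda$, then taking $x=c/\lambda$ gives
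$$4\lambda^2\sinh^2\!\big(c/(2\lambda)\big)\ge e^{-c/M}-e^{-cM}.$$
As $M\to\infty$, the left side tends to $c^2$ uniformly in $\lambda\ge M$, while the right side tends to $1$. So for some $M=M(c)$ we have $\bar\ell>c/\lambda$ throughout this range of $\lambda$.

Finally, $\int_0^\infty\log(1+s/\lambda^2)\,d\lambda=\pi\sqrt s$ for $s\ge0$. Therefore
$$\operatorname{tr}\Gamma^{1/2}=\frac1\pi\int_0^\infty\log\det(I+\Gamma/\lambda^2)\,d\lambda\ge\frac{c\,r|\mathcal G|}{\pi}\log\frac{k_1}{M^2k_0}.$$
Since $c<1$ is arbitrary, the lemma follows. ∎

### B.2 Proof of Proposition 3.6

Integrals and function norms refer to normalized measure on the circle $z=e^{\mathrm i\theta}$, $|\theta|\le\pi$.

**The filter.** Set $\delta=L^{-1/4}$ and $\kappa=(1-\delta)/\sum_{k\le N}k^{-1}=(1+o(1))/L$. Define
$$P(z)=\kappa\sum_{k=1}^N\frac{z+\dots+z^k}{k^2},\qquad p(z)=\frac{z-P(z)}{1-P(z)},\qquad\omega=\sum_{k=1}^N\frac{|1-z^k|^2}{k^2}.$$
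The coefficients of $P$ are nonnegative and sum to $1-\delta$, so $\delta\le|1-P|\le2$ on the closed disc. On the circle,
$$|1-P|^2-|z-P|^2=2\operatorname{Re}\big((\bar z-1)P\big)=\kappa\omega .$$
Hence
$$v:=1-|p|^2=\frac{\kappa\omega}{|1-P|^2},\qquad1-p=\frac{1-z}{1-P}.$$
Since $\sum_{k\ge1}|1-z^k|^2/k^2=\pi|\theta|-\theta^2/2$, we also have
$$|1-z|^2\le\omega\le\pi|\theta|\le\omega+\theta^2/2+4/N.\tag{5}$$

**The vector.** Let $T_v$ be the Toeplitz operator with $\langle T_vf,f\rangle=\int v|f|^2$, and put $\tau=\sigma^2(1-\sigma)$. The operator $T_v+\tau D$ is self-adjoint on the domain of $D$ and has compact resolvent. Let $m\ge0$ be its least eigenvalue, and let $h$ be a corresponding unit eigenvector.

Test it on the unit vector $f$ with coefficients proportional to $\min(k,\ell-k)_+$, where $\ell=\lceil L^{-1/4}/\sigma\rceil$. This vector has $\|(1-z)f\|=O(1/\ell)$ and $\langle Df,f\rangle\le\ell$. Since $v\le\pi\kappa\delta^{-2}|\theta|$, we obtain
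$$m=O(\kappa\delta^{-2}/\ell+\sigma^2\ell)=O(\sigma L^{-1/4}).$$
In particular $m\le\sigma$ for small $\sigma$. Define $\varphi=p/\sqrt{1-m}$.

**Contractivity.** For $f$ in the domain of $D$,
$$\|pf\|^2=\|f\|^2-\langle T_vf,f\rangle\le(1-m)\|f\|^2+\tau\langle Df,f\rangle\le(1-m)\langle(I+\sigma^2D)f,f\rangle .$$
Apply this to $f(\rho z)$ and use $(1+\sigma^2k)\rho^{2k}\le1$. It follows that $\|W\|\le1$.

**The residual.** Let $\mathcal L=T_v+\tau D-m$, so that $\mathcal Lh=0$. Multiplying $h$ by $z^k$ leaves $|h|$ unchanged and increases $\langle Dh,h\rangle$ by $k$. Thus
$$\langle\mathcal L(1-z^k)h,(1-z^k)h\rangle=\langle\mathcal Lz^kh,z^kh\rangle=\tau k .$$
Since $D\succeq0$, this implies
$$\int v\,|1-z^k|^2|h|^2\le\tau k+m\int|1-z^k|^2|h|^2.\tag{6}$$

Put $g=h/(1-P)$, so that $v|h|^2=\kappa\omega|g|^2$. From $\int v|h|^2\le m$ and $|h|\le2|g|$ we get
$$m\int\omega|h|^2\le4m^2/\kappa=O(\sigma^2L^{1/2}).$$
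Summing (6) over $k\le N$ with weights $k^{-2}$ now gives $\kappa\|\omega g\|^2\le\sigma^2L+O(\sigma^2L^{1/2})$. Hence
$$\|\omega g\|\le(1+o(1))\sigma L .$$
The case $k=1$ of (6), with the first inequality of (5), gives $\|\theta^2g\|=O(\sigma L^{3/4})$. Also $\|g\|\le1/\delta$. By the last inequality of (5),
$$\|(1-p)h\|=\|(1-z)g\|\le\|\theta g\|\le(1+o(1))\,\sigma L/\pi.\tag{7}$$

The eigenvalue equation gives
$$\tau\|Dh\|\le m+\|vh\|\le m+\kappa\|\omega g\|/\delta=O(\sigma L^{1/4}).$$
So $\|Dh\|=O(L^{1/4}/\sigma)$, which proves the last claim of the proposition.

**The defect.** Let $d=h-h(\rho z)$. Since $0\le1-\rho^k\le(1-\rho)k$,
$$\|d\|=O(\sigma L^{1/4}),\qquad0\le\langle h,d\rangle\le(1-\rho)\langle Dh,h\rangle .$$
We have $Wh=p(h-d)/\sqrt{1-m}$ and $|p|\le1$. So (7) gives $\|h-Wh\|\le(1+o(1))\sigma L/\pi$.

Next, $I-T_v\succeq0$ and $(I-T_v)h=(1-m)h+\tau Dh$. Therefore
$$\begin{aligned}(1-m)\|Wh\|^2&\ge\langle(1-m)h+\tau Dh,\ h-2d\rangle\\&\ge1-m-\big(2(1-\rho)-\tau\big)\langle Dh,h\rangle-2\tau\|Dh\|\,\|d\|.\end{aligned}$$
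Since $2(1-\rho)-\tau=O(\sigma^3)$, we get $1-\|Wh\|^2=O(\sigma^2L^{1/2})$. The identity
$$2-2\langle Wh,h\rangle=\|h-Wh\|^2+1-\|Wh\|^2$$
completes the proof. ∎

### B.3 Proof of Proposition 4.1

We take $\gamma\le2$, so the claim is trivial for $k>1/\sigma$. For $k\le1/\sigma$, let $J=\lceil M(\sigma^4k)^{-1/3}\rceil$ with a large constant $M$. Below, $o_n(1)$ refers to $n\to\infty$ and is uniform in time.

**A product bound.** Expand
$$(2+c)^{-kJ}(C_J+C_J^*+c)^k\cdots(C_1+C_1^*+c)^k$$
as an average of words. Read from the right, a word is a path of a lazy symmetric random walk $S_0,\dots,S_{kJ}$, in which $C_t$ is an up step and $C_t^*$ is a down step.

Cancel matched steps using $C_t^*C_s=\rho^{|t-s|}I$. The remaining factors are contractions. So the word has norm at most $\rho^{\mathcal A}$, where
$$\mathcal A=\sum_{t=1}^{J-1}\min\Big(S_{kt}-\min_{i\le kt}S_i,\ \ S_{kt}-\min_{i\ge kt}S_i\Big).$$
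Indeed, the $t$-th summand counts the matched pairs separated by the update from $t$ to $t+1$.

As $\sigma\to0$ we have $J\to\infty$. By Donsker's theorem, $\mathcal A/(J^{3/2}k^{1/2})$ converges in law, uniformly in $k$, to an almost surely positive variable. Since $\sigma^2J^{3/2}k^{1/2}\ge M^{3/2}$, a large $M$ ensures $\mathbb E\rho^{\mathcal A}\le1/4$ for all small $\sigma$. By Fact A.3 and stationarity, any block of $J$ consecutive times satisfies
$$\Big\|\prod_t(A_t+cI)^k\Big\|\le\tfrac12(2+c)^{kJ}\tag{8}$$
with probability $1-o_n(1)$.

**The lag.** Follow a unit vector $x_t\propto(A_t+cI)^kx_{t-1}$ in the range of $V_t$, and put $\beta_t=2-x_{t-1}^\top A_tx_{t-1}$. By Jensen's inequality,
$$\|(A_t+cI)^kx_{t-1}\|\ge|2+c-\beta_t|^k .$$
On the event (8), it follows that
$$\tfrac12\ge\prod_t\Big|1-\frac{\beta_t}{2+c}\Big|^k\ge1-\frac{k}{2+c}\sum_t(\beta_t)_+ ,$$
so $\sum_t(\beta_t)_+\ge1/k$. The negative part of $\beta_t$ is at most $(\lambda_1(A_t)-2)_+$. By Fact A.2, the average of $\mathbb E\beta_t$ over the block is therefore at least $1/(kJ)-o_n(1)$.

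On the other hand, $\operatorname{lag}_t\ge\mathbb E[\lambda_r(A_t)-x_t^\top A_tx_t]$, and $G_t$ is independent of $x_{t-1}$. Hence
$$\mathbb E\beta_t=2(1-\rho)+\rho\,\mathbb E[2-x_{t-1}^\top A_{t-1}x_{t-1}]\le2\sigma^2+\operatorname{lag}_{t-1}+o_n(1).$$
Averaging over blocks gives $\underline{\operatorname{lag}}\ge1/(kJ)-2\sigma^2-o_n(1)$. Since $1/(kJ)\ge(\sigma^2/k)^{2/3}/(2M)$, the proposition follows. ∎
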